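\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}^+}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}'}

\title{A variational proof of convergence of semidefinite relaxations for coercive polynomial optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Claeys, Henrion and Kru\v{z}\'{\i}k relaxed optimal control problems with oscillations and concentrations to a linear program on measures. Their main theorem states that a hierarchy of semidefinite programs converges to the value of this linear program, provided that the data are polynomial, the cost is coercive, and the compactified constraint set is described with a ball constraint. Their proof is an appeal to Putinar's theorem. We give a short self-contained proof under the same assumptions. Its main step is to minimize lexicographically over positive functionals and to differentiate a Rayleigh quotient, which shows that the minimizer is evaluation at a point. Apart from subsequence extraction, the convergence proof needs only the theorems of Weierstrass and Riesz.
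\end{abstract}

\section{Introduction}

This paper concerns the convergence of a numerical method for optimal control problems whose minimizing sequences oscillate or concentrate. A small instance is
\[
\begin{array}{ll}
\inf & \displaystyle\int_0^1 (1+t)\,u(t)^2\,dt\\[3mm]
\mbox{s.t.} & \dot y=u^2,\quad y(0)=0,\quad y(1)=1,\quad u\in L^2(0,1).
\end{array}
\]
Every admissible control costs more than $1$. The control equal to $\sqrt k$ on $[0,1/k]$ and to zero elsewhere costs $1+1/(2k)$. The infimum is thus reached only in the limit, by a jump of the state at $t=0$.

Claeys, Henrion and Kru\v{z}\'{\i}k \cite{chk} treat such problems in three steps:
\begin{itemize}
\item the space of control values is compactified, following DiPerna and Majda \cite{dm} and Kru\v{z}\'{\i}k and Roub\'{\i}\v{c}ek \cite{kr};
\item trajectories are replaced by occupation measures, as in \cite{vl,sicon}, which gives a linear program (LP);
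\item the LP is written in terms of moments and truncated to a sequence of semidefinite programs (SDPs).
\end{itemize}
Their main result \cite[Theorem 3]{chk} is that the SDP values increase to the LP value. Its proof refers to Putinar's solution of the moment problem \cite{putinar}, in the form \cite[Theorem 3.8]{lasserre}. The later general convergence theorem of Tacchi \cite{tacchi} also relies on Putinar's theorem. It assumes in addition a uniform bound on the mass of all feasible points, which can fail here (Section~\ref{sec:mass}).

The difficulty therefore lies in Putinar's theorem, of which several proofs are known. The operator proof builds a Hilbert space and applies the spectral theorem for commuting self-adjoint operators \cite{schm91,putinar,schm23}. The algebraic proof analyzes maximal quadratic modules \cite{jacobi,marshall}. Schweighofer's constructive proof reduces the statement to P\'olya's theorem \cite{schweighofer}. The recent treatment \cite{atanasiu} of compact moment problems rests on a representation theorem of Bochner--Godement type. Quantitative versions, which we do not pursue, are the subject of \cite{optimal,zg}.

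The closest proof to ours is that of Burgdorf, Scheiderer and Schweighofer \cite{bss}. They use the Krein--Milman theorem and show that an extreme positive functional $L$ is multiplicative, by splitting it as $L(a\,\cdot)+L((1-a)\,\cdot)$ with $a$ a small sum of squares. Positivity of the second piece is the delicate point. It is obtained from the Taylor polynomials of $\sqrt{1-a}$ and an estimate of their error \cite[Lemmas 4.6 and 4.7]{bss}.

\subsection*{Contribution}

We use a minimizer in place of an extreme point. A minimizer does not have to be split. It is enough to have a curve through it, and the curve $s\mapsto L((1+sh)^2\,\cdot)$ consists of positive functionals by definition. One derivative at $s=0$ then gives multiplicativity (Lemma~\ref{lem:min}). No spectral theorem, Krein--Milman theorem, square root approximation or result of real algebra is needed. The unbounded mass is handled by one rescaling (Lemma~\ref{lem:scale}), which also yields the absence of a duality gap for the LP. Our Theorems~\ref{th:gap}, \ref{th:moment} and \ref{th:main} contain the three theorems of \cite{chk} with the same numbers.

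What we believe to be new is the proof of Lemma~\ref{lem:min}; its statement is a known dual form of Putinar's theorem. The ingredients have the following precedents. Reweighting a functional by a polynomial is the localization of \cite[\S4.2]{bss}, and it is a common tool for rounding sum-of-squares (SOS) relaxations \cite{bks,argmax}. The first variation is Rayleigh's argument for the existence of an eigenvector, and its iteration imitates the construction of a common eigenvector of commuting symmetric matrices. The moment bound and extraction in Lemma~\ref{lem:compact} are standard, see \cite[Lemma 5 and Theorem 7]{tacchi}. So are the separation arguments, and the rescaling is the usual homogenization of a conic program.

As in \cite{chk}, the limit of the hierarchy is the value of the LP. We make no claim that this value equals the infimum of the original control problem.

\subsection*{Organization of the paper}

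Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:lp} treats the LP and its dual. Section~\ref{sec:sdp} proves convergence. The complete proof of the main theorem consists of Lemma~\ref{lem:scale} and Sections~\ref{sec:moment}--\ref{sec:hierarchy}. Section~\ref{sec:ext} covers variants of the problem, and Section~\ref{sec:ex} shows by examples what coercivity is needed for.

\subsection*{Notations}

For a compact set $G$, we write $\C(G)$ for the continuous real functions on $G$, $\M(G)$ for the finite non-negative Borel measures, and $\langle\phi,\gamma\rangle:=\int\phi\,d\gamma$. For $\beta\in\N^N$, the monomial $x^\beta\in\R[x]$ has degree $|\beta|$. Test functions $v(t,y)$ are taken in $\C^1:=\C^1(\R^{1+n})$. An infimum over the empty set is $+\infty$.

We use two classical theorems. By the theorem of Weierstrass, polynomials are dense in $\C(G)$ for compact $G\subset\R^N$, and each $v\in\C^1$ can be approximated by polynomials uniformly on a given compact set, together with its first derivatives. By the theorem of Riesz, a positive linear functional on $\C(G)$ is integration against an element of $\M(G)$. The Hahn--Banach theorem appears only in the statements on dual problems.

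\section{Preliminaries}
\label{sec:prelim}

Let $T=[t_0,t_f]$ with $t_0<t_f$, let $Y\subset\R^n$, and let $1\le p<\infty$. The control problem is
\begin{equation}\label{eq:ocp}
\begin{array}{ll}
\inf & \displaystyle\int_T l(t,y,u)\,dt\\[3mm]
\mbox{s.t.} & \dot y=f(t,y,u),\quad y(t_0)=y_0,\quad y(t_f)=y_f,\\
& y\in W^{1,1}(T;Y),\quad u\in L^p(T;\R^m).
\end{array}
\end{equation}
Let $|\cdot|$ be the $p$-norm on $\R^m$. The map $u\mapsto(w_0,w):=(1,u)/(1+|u|^p)^{1/p}$ identifies $\R^m$ with the dense part $\{w_0>0\}$ of the compact set
\[
W:=\{(w_0,w)\in\R\times\R^m:\ w_0\ge0,\ w_0^p+|w|^p=1\}.
\]
This is the DiPerna--Majda compactification, in the coordinates of \cite[Section 4.1]{chk}. Put $G:=T\times Y\times W$ and, for $w_0>0$,
\[
\hat l:=w_0^p\,l(t,y,w/w_0)=\frac{l}{1+|u|^p},\qquad
\hat f:=w_0^p\,f(t,y,w/w_0)=\frac{f}{1+|u|^p}.
\]

\begin{assumption}\label{as:coercive}
The set $Y$ is compact and contains $y_0$ and $y_f$. The functions $\hat l$ and $\hat f$ extend continuously to $G$. There is $\delta>0$ such that $l(t,y,u)\ge\delta|u|^p$ on $T\times Y\times\R^m$.
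\end{assumption}

These conditions are in force in \cite[Sections 3.2 and 4]{chk}; we do not need the other growth and Lipschitz conditions made there. The last condition says that $\hat l\ge\delta(1-w_0^p)$. Hence $\hat l\ge0$ and
\begin{equation}\label{eq:coercive}
\hat l+\delta w_0^p\ge\delta\quad\mbox{on }G.
\end{equation}

\section{Weak linear program}
\label{sec:lp}

Assumption~\ref{as:coercive} holds throughout this section. The data need not be polynomial.

\subsection{Measure LP}

For $v\in\C^1$ define
\[
\A v:=\frac{\partial v}{\partial t}\,w_0^p+\frac{\partial v}{\partial y}\cdot\hat f,
\qquad b(v):=v(t_f,y_f)-v(t_0,y_0).
\]
The weak problem of \cite{chk} is
\begin{equation}\label{eq:lp}
\begin{array}{rcll}
p_W^* & := & \inf\limits_\gamma & \langle\hat l,\gamma\rangle\\
&& \mbox{s.t.} & \langle\A v,\gamma\rangle=b(v)\quad\forall v\in\C^1,\\
&&& \gamma\in\M(G).
\end{array}
\end{equation}
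Its value lies in $[0,+\infty]$. If $(y,u)$ is admissible for \eqref{eq:ocp}, then the image of $(1+|u(t)|^p)\,dt$ under $t\mapsto(t,y(t),w_0(t),w(t))$ has the same cost, and it is admissible for \eqref{eq:lp} by the chain rule.

Coercivity enters our theorems through the following lemma.

\begin{lemma}\label{lem:scale}
Let $\pi\in\M(G)$ and $\theta\ge0$ be not both zero, and let $\lambda\in\R$. Suppose that
\begin{equation}\label{eq:hom}
\langle\hat l,\pi\rangle\le\theta\lambda,\qquad
\langle\A v,\pi\rangle=\theta\,b(v)\quad\mbox{for all monomials }v(t,y).
\end{equation}
Then $\theta>0$, and $\pi/\theta$ is admissible for \eqref{eq:lp} with cost at most $\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:coercive} and by \eqref{eq:hom} with $v=t$,
\[
\delta\langle1,\pi\rangle\le\langle\hat l+\delta w_0^p,\pi\rangle\le\theta\,\big(\lambda+\delta(t_f-t_0)\big).
\]
So $\theta=0$ would force $\pi=0$. Divide \eqref{eq:hom} by $\theta$. The equations extend from monomials to $\C^1$ by linearity and the theorem of Weierstrass.
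\end{proof}

\subsection{Dual conic LP}

The dual of \eqref{eq:lp} is the Hamilton--Jacobi--Bellman problem
\begin{equation}\label{eq:dual}
d^*:=\sup\{b(v):\ v\in\C^1,\ \hat l-\A v\ge0\mbox{ on }G\}.
\end{equation}
The next result is not used in the proof of the main theorem.

\begin{theorem}\label{th:gap}
Under Assumption~\ref{as:coercive}, $p_W^*=d^*$ in $[0,+\infty]$.
\end{theorem}

\begin{proof}
The choice $v=0$ gives $d^*\ge0$, and integrating the constraint of \eqref{eq:dual} gives $d^*\le p_W^*$. We may thus assume that $d^*$ is finite. Let $\tau:=t/(t_f-t_0)$, so that $b(\tau)=1$.

If $b(v)=d^*$, then $\hat l-\A v$ is not strictly positive on $G$, for otherwise $v+\varepsilon\tau$ would be admissible for some $\varepsilon>0$. The strictly positive functions form an open convex cone in $\C(G)$. The theorems of Hahn--Banach and Riesz therefore give a non-zero $\pi\in\M(G)$ with
\[
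\langle\hat l-\A v,\pi\rangle\le0\quad\mbox{whenever }b(v)=d^*.
\]
Put $\theta:=\langle\A\tau,\pi\rangle\ge0$. For arbitrary $v\in\C^1$ and $s\in\R$, the test function $d^*\tau+s(v-b(v)\tau)$ yields
\[
\langle\hat l,\pi\rangle\le\theta d^*+s\,\big(\langle\A v,\pi\rangle-\theta\,b(v)\big).
\]
As $s$ is arbitrary, \eqref{eq:hom} holds with $\lambda=d^*$. Lemma~\ref{lem:scale} gives $p_W^*\le d^*$.
\end{proof}

\section{Semidefinite relaxations}
\label{sec:sdp}

From now on $p$ is an integer. If $p$ is even, let $x=(t,y,w_0,w)\in\R^N$. If $p$ is odd, append to $x$ the coordinates $\omega_i=|w_i|$, described by $\omega_i\ge0$ and $\omega_i^2=w_i^2$; this replaces $G$ by a homeomorphic copy. In both cases $|w|^p$ is a polynomial in $x$. We add the hypotheses of \cite[Section 4]{chk}.

\begin{assumption}\label{as:poly}
The functions $l$ and $f$ are polynomials of degree at most $p$ in $u$, so that $\hat l$ and $\hat f$ are polynomials in $x$. Moreover
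\[
G=\{x\in\R^N:\ g_i(x)\ge0,\ i=0,\ldots,n_G\}
\]
with $g_i\in\R[x]$, $g_0=1$, and $g_1=r-\|x\|_2^2$ for some $r>0$.
\end{assumption}

We identify a sequence $z=(z_\beta)$ with the linear functional $L$ on $\R[x]$ given by $L(x^\beta)=z_\beta$. For $d\in\N\cup\{\infty\}$, let $K_d$ be the cone of functionals such that
\[
L(g_ih^2)\ge0\quad\mbox{for all $i$ and all $h\in\R[x]$ with }\deg(g_ih^2)\le2d.
\]
This says that the moment and localizing matrices formed from the moments of degree at most $2d$ are positive semidefinite. Let $d_0$ be the least integer such that $\hat l$, $\hat f$, $w_0^p$ and the $g_i$ have degree at most $2d_0$. For $d_0\le d\le\infty$, the relaxation of order $d$ is
\begin{equation}\label{eq:sdp}
\begin{array}{rcll}
p_d^* & := & \inf\limits_L & L(\hat l)\\
&& \mbox{s.t.} & L(\A v)=b(v)\quad\mbox{for all monomials $v(t,y)$ with }\deg\A v\le2d,\\
&&& L\in K_d.
\end{array}
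\end{equation}
For finite $d$, moments of degree above $2d$ do not occur in \eqref{eq:sdp}, so it is a finite-dimensional SDP. The exact rule of truncation is immaterial below, as long as each constraint is imposed from some order on.

\subsection{Equivalent moment problem}
\label{sec:moment}

Convergence of functionals means convergence on each polynomial.

\begin{lemma}\label{lem:compact}
If $L\in K_d$ and $|\beta|\le d$, then
\begin{equation}\label{eq:bound}
2|L(x^\beta)|\le(1+r^{|\beta|})\,L(1).
\end{equation}
Consequently, every sequence $L_d\in K_d$ with $L_d(1)\le1$ has a subsequence converging to an element of $K_\infty$.
\end{lemma}

\begin{proof}
For $\deg h<d$ we have $L(x_j^2h^2)\le L(\|x\|_2^2\,h^2)\le rL(h^2)$. By induction, $L(x^{2\beta})\le r^{|\beta|}L(1)$. Now \eqref{eq:bound} follows from $L((1\pm x^\beta)^2)\ge0$. A diagonal extraction gives the subsequence, and each inequality $L_d(g_ih^2)\ge0$ holds for large $d$ and passes to the limit.
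\end{proof}

In particular, the set $S:=\{L\in K_\infty:\ L(1)=1\}$ is sequentially compact. It contains the evaluations at the points of $G$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:min}
For all $q\in\R[x]$ and $L\in S$, we have $L(q)\ge\min_G q$.
\end{lemma}

\begin{proof}
Put $(q_0,q_1,\ldots,q_N):=(q,x_1,\ldots,x_N)$. Minimize $\Lambda(q_0)$ over $\Lambda\in S$, then minimize $\Lambda(q_1)$ among the minimizers, and so on up to $\Lambda(q_N)$. By compactness this produces some $\Lambda\in S$. We claim that, for $j=0,\ldots,N$,
\begin{equation}\label{eq:mult}
\Lambda(q_jh)=\Lambda(q_j)\,\Lambda(h)\quad\mbox{for all }h\in\R[x].
\end{equation}
Assume this for all indices $k<j$, and fix $h$. For real $s$ near $0$, the functional
\[
\Lambda_s(\phi):=\frac{\Lambda\big((1+sh)^2\phi\big)}{\Lambda\big((1+sh)^2\big)}
\]
belongs to $S$, because the denominator is positive and a product of squares is a square. The induction hypothesis, applied to the polynomial $(1+sh)^2$, gives $\Lambda_s(q_k)=\Lambda(q_k)$ for $k<j$. By the choice of $\Lambda$, the function $s\mapsto\Lambda_s(q_j)$ is therefore minimal at $s=0$, and
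\[
0=\frac{d}{ds}\Big|_{s=0}\Lambda_s(q_j)=2\Lambda(q_jh)-2\Lambda(q_j)\,\Lambda(h).
\]
This proves \eqref{eq:mult}.

Let $a:=(\Lambda(x_1),\ldots,\Lambda(x_N))$. By \eqref{eq:mult}, $\Lambda(x^\beta)=a^\beta$ for all $\beta$, so $\Lambda$ is evaluation at $a$. Since $g_i(a)=\Lambda(g_i)\ge0$, the point $a$ lies in $G$. Finally, $L(q)\ge\Lambda(q)=q(a)$.
\end{proof}

\begin{theorem}\label{th:moment}
Under Assumptions~\ref{as:coercive} and \ref{as:poly}, every $L\in K_\infty$ is integration against a measure in $\M(G)$. Consequently $p_\infty^*=p_W^*$.
\end{theorem}

\begin{proof}
If $L(1)=0$, then $L=0$ by \eqref{eq:bound}. Otherwise we may assume that $L\in S$. Lemma~\ref{lem:min}, applied to $q$ and $-q$, gives
\[
\min_G q\le L(q)\le\max_G q\quad\mbox{for all }q\in\R[x].
\]
Thus $L(q)$ depends only on the restriction of $q$ to $G$, and it is continuous in the uniform norm. By the theorem of Weierstrass, $L$ extends to $\C(G)$ with the same inequalities. The theorem of Riesz provides the measure.

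Conversely, every measure in $\M(G)$ defines an element of $K_\infty$. Since monomial test functions suffice in \eqref{eq:lp}, that problem coincides with \eqref{eq:sdp} for $d=\infty$.
\end{proof}

\subsection{Moment hierarchy}
\label{sec:hierarchy}

We can now prove the main theorem. Neither feasibility nor uniqueness of a solution is assumed.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:coercive} and \ref{as:poly},
\[
p_{d_0}^*\le p_{d_0+1}^*\le\cdots\le p_\infty^*=p_W^*
\qquad\mbox{and}\qquad
\lim_{d\to\infty}p_d^*=p_W^*\in[0,+\infty].
\]
If $p_W^*$ is finite, then it is attained.
\end{theorem}

\begin{proof}
The inequalities hold because constraints are added as $d$ grows, and $p_\infty^*=p_W^*$ by Theorem~\ref{th:moment}. It remains to find, for each real $\lambda\ge\lim_dp_d^*$, a measure admissible for \eqref{eq:lp} with cost at most $\lambda$.

For each finite $d\ge d_0$, choose $L_d$ admissible for \eqref{eq:sdp} with $L_d(\hat l)\le\lambda+1/d$, and put
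\[
\theta_d:=\frac1{1+L_d(1)}\in(0,1].
\]
Then $\theta_dL_d\in K_d$ and $\theta_dL_d(1)=1-\theta_d\le1$. By Lemma~\ref{lem:compact} and Theorem~\ref{th:moment}, along a subsequence, $\theta_d$ tends to some $\theta\ge0$ and $\theta_dL_d$ tends to integration against some $\pi\in\M(G)$. Since $\theta+\langle1,\pi\rangle=1$, they are not both zero. For each monomial $v$ and all large $d$,
\[
\theta_dL_d(\hat l)\le\theta_d(\lambda+1/d),\qquad\theta_dL_d(\A v)=\theta_d\,b(v).
\]
In the limit we obtain \eqref{eq:hom}. By Lemma~\ref{lem:scale}, $\pi/\theta$ is the required measure.
\end{proof}

\subsection{SOS hierarchy}

The same lemmas give convergence on the dual side. Let $Q_d$ be the convex cone generated by the polynomials $g_ih^2$ of degree at most $2d$, and let $Q:=\bigcup_dQ_d$. We first recover the Positivstellensatz of \cite{putinar} for our description of $G$.

\begin{corollary}\label{cor:putinar}
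Under Assumptions~\ref{as:coercive} and \ref{as:poly}, every polynomial $q$ that is strictly positive on $G$ belongs to $Q$.
\end{corollary}

\begin{proof}
Each inequality in the proof of \eqref{eq:bound} evaluates $L$ on an element of $Q$. Adding these elements shows that $1+r^{|\beta|}\pm2x^\beta\in Q$. Hence
\[
\rho(\phi):=\inf\{\lambda\in\R:\ \lambda-\phi\in Q\}
\]
satisfies $\max_G\phi\le\rho(\phi)<\infty$ for all $\phi\in\R[x]$, and $\rho$ is sublinear. The Hahn--Banach theorem gives a linear $L\le\rho$ with $L(-q)=\rho(-q)$. As $\rho\le0$ on $-Q$ and $\rho(\pm1)=\pm1$, we have $L\in S$. By Lemma~\ref{lem:min}, $\rho(-q)=-L(q)<0$. So $q-\varepsilon\in Q$ for some $\varepsilon>0$, and $q\in Q$.
\end{proof}

The SOS problem of order $d$ is
\[
s_d^*:=\sup\{b(v):\ \hat l-\A v\in Q_d\},
\]
where $v$ ranges over the span of the monomials used in \eqref{eq:sdp}.

\begin{corollary}
Under Assumptions~\ref{as:coercive} and \ref{as:poly}, $s_d^*$ is non-decreasing and tends to $p_W^*$.
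\end{corollary}

\begin{proof}
Clearly $s_d^*\le s_{d+1}^*\le d^*$. Let $v$ be admissible for \eqref{eq:dual}, let $0<\varepsilon<1$, and put $v_\varepsilon:=(1-\varepsilon)v-\varepsilon\delta t$. By \eqref{eq:coercive}, $\hat l-\A v_\varepsilon\ge\varepsilon\delta$ on $G$. By Corollary~\ref{cor:putinar}, all sufficiently good polynomial $\C^1$ approximations $\tilde v$ of $v_\varepsilon$ satisfy $\hat l-\A\tilde v\in Q$. Hence $\lim_ds_d^*\ge b(v_\varepsilon)$. Let $\varepsilon\to0$, take the supremum over $v$, and apply Theorem~\ref{th:gap}.
\end{proof}

\section{Extensions}
\label{sec:ext}

Lemmas~\ref{lem:compact} and \ref{lem:min} and the representation in Theorem~\ref{th:moment} use only that $G$ is non-empty and is described by polynomial inequalities including a ball constraint. Theorem~\ref{th:main} thus remains valid when $\hat l$ and $\hat f$ become polynomial only after further bounded algebraic lifting variables are appended to $x$, as in the examples of \cite{chk}.

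Next, let the endpoints be free in compact subsets of $Y$, each described in the same way. Then $b(v)=\langle v(t_f,\cdot),\mu_f\rangle-\langle v(t_0,\cdot),\mu_0\rangle$ with unknown probability measures $\mu_0$ and $\mu_f$, and each relaxation has two more functionals of mass one. By Lemma~\ref{lem:compact} and Theorem~\ref{th:moment}, these converge to probability measures along a further subsequence. The rest of the proof of Theorem~\ref{th:main} is unchanged.

Finally, one may allow $\delta=0$ if the bound $\int_T|u|^p\,dt\le u_{\max}$ is imposed. This adds the constraint $\langle1-w_0^p,\gamma\rangle\le u_{\max}$ to \eqref{eq:lp}, and its counterpart to \eqref{eq:sdp}. In the proof of Theorem~\ref{th:main} it passes to the limit as $\langle1-w_0^p,\pi\rangle\le\theta u_{\max}$. The inequality $\langle1,\pi\rangle\le\theta(u_{\max}+t_f-t_0)$ then replaces the one in the proof of Lemma~\ref{lem:scale}, and Theorem~\ref{th:main} holds again.

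\section{Examples}
\label{sec:ex}

In both examples $T=[0,1]$, $n=m=1$ and $p=2$.

\subsection{Unbounded mass}
\label{sec:mass}

Take $l=u^2$, $f=u$, $Y=[0,1]$, $y_0=0$ and $y_f=1$. This problem is feasible and coercive. For every $v$, the function
\[
\A v=\frac{\partial v}{\partial t}\,w_0^2+\frac{\partial v}{\partial y}\,w_0w_1
\]
vanishes where $w_0=0$. Any measure carried by $\{w_0=0\}$ can therefore be added to an admissible one. The mass is unbounded on the feasible set of \eqref{eq:lp} and of every relaxation, and only the cost controls it. This is the reason for the factor $\theta_d$ in the proof of Theorem~\ref{th:main}.

\subsection{Lack of coercivity}

Take $l=0$, $f=1-tu$ and $Y=\{0\}$, with $y_0=y_f=0$. The state constraint forces $u=1/t$, which is not in $L^2$. All our hypotheses hold except $\delta>0$.

The test functions $v_k:=-(1-t)^k-k(1-t)^{k-1}y$, $k\ge1$, satisfy $b(v_k)=1$ and
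\[
\A v_k=k\,t(1-t)^{k-1}w_0w_1\quad\mbox{on }G.
\]
These functions are bounded by $1$ and tend to $0$ pointwise. By dominated convergence no measure is admissible, so $p_W^*=+\infty$.

On the other hand, the monomials $v$ occurring at order $d$ have degree at most $2d-1$. Let $t_j\in(0,1)$ and $c_j>0$ be the nodes and weights of the $d$-point Gauss rule on $[0,1]$, which is exact up to that degree. Let $\gamma$ give mass $c_j(1+t_j^{-2})$ to the point of $G$ corresponding to $(t,y,u)=(t_j,0,1/t_j)$. Since $\hat f$ vanishes at these points,
\[
\langle\A v,\gamma\rangle=\sum_jc_j\,\frac{\partial v}{\partial t}(t_j,0)=b(v)
\]
for all these monomials. Hence $p_d^*=0$ for every finite $d\ge d_0$. The representation of $K_\infty$ by measures thus does not imply convergence by itself, and the hypothesis $\delta>0$ cannot simply be dropped from Theorem~\ref{th:main}.

\end{document}
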